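\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}
\begin{frontmatter}

\title{Graded linear springs for partially damped Euler-Lagrange
networks: global exponential tracking, and an $N^2$ settling time for
constant inertias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The node and edge controller of \cite{RSJ} gives exponential tracking
for a network of fully actuated Euler-Lagrange (EL) systems when every
node and every edge is strictly passive. We show that on a connected
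graph any nonempty set of strictly passive nodes is enough. The other
agents are lossless and are attached by lossless linear springs with
geometrically decreasing stiffnesses. Assuming bounded inertia matrices,
exact local models and a common reference velocity, and adding a workless
term at the lossless nodes, we prove uniform global exponential stability
for every $C^2$ reference by an explicit strict Lyapunov function. With
one damped node of fixed strength among $N$ agents, sufficiently stiff
and separated springs give a decay rate of order $N^{-2}$. This holds
globally for constant inertias, and on a prescribed energy sublevel set
when the reference speed and the inertia derivatives are bounded. For
agents with at least two degrees of freedom, the corresponding settling
time is optimal in order on every connected graph, among scalar linear
springs that must work for all inertias in a given nontrivial range.
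\end{abstract}

\end{frontmatter}

\section{Introduction}

Teams of manipulators and vehicles are often coordinated by imitating a
mechanical structure. Virtual springs hold the agents together, and
virtual dampers remove the energy of the tracking error. It is natural to
ask how many dampers such a structure needs, and how fast a few of them
can drain a large network. This paper studies both questions for networks
of Euler-Lagrange (EL) systems that track a time-varying reference.

For one EL system, passivity-based tracking goes back to \cite{SL} and
\cite{PP}, and a backstepping version was given by \cite{FB}. Network
versions were developed by \cite{Arcak}, \cite{CS} and \cite{Chung}. Our
starting point is Proposition~1 of \cite{RSJ}. There each agent is made
strictly passive, each edge carries a strictly passive spring system, and
the total storage function proves exponential stability. Other designs
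cover delays \citep{NSB}, missing velocity measurements \citep{NO}, and
unknown models on directed graphs \citep{Ye}. In these designs the
controller of every agent contains a damping term.

Networks with undamped nodes have mainly been studied for constant
inertias. For linear mass-spring networks, \cite{K16} reduce convergence
to an observability test. \cite{K17} characterize convergence for all
parameter values by a colouring condition, which on trees is zero
forcing. With one damped node, the only trees that satisfy it are paths
damped at an end. \cite{Tuna} determines when identical linear
oscillators synchronize for some choice of coupling strengths. For
anharmonic networks with heat baths, \cite{CEHR} prove exponential
convergence under a condition of zero forcing type, and \cite{CE} obtain
controllability on further graphs from inequivalent polynomial springs.
Strict Lyapunov functions for chains with degenerate damping are built in
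\cite{DLS}. As for rates, the homogeneous harmonic chain has a spectral
gap of order $N^{-3}$, and an impurity can make the gap exponentially
small \citep{BM}.

In this paper the graph is any connected graph, the inertias depend on
the configuration, and the springs are linear and are chosen knowing only
bounds on the inertias. Let $\rho$ be the ratio of the upper to the lower
inertia bound. We prove three results.
\begin{itemize}
\item Any nonempty set of damped nodes gives uniform global exponential
tracking, provided that consecutive stiffnesses on a spanning forest
decrease by a factor of at least $17^4\rho$ and that the lossless nodes
apply a workless correction (Theorem~\ref{th:global}). When all nodes are
damped, this is the result of \cite{RSJ}.
\item If each damped node serves at most $h$ lossless agents,
sufficiently stiff and separated springs give a rate of order
$(h+1)^{-2}$, whatever the size and shape of the graph
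(Theorem~\ref{th:rate}). For non-constant inertias this needs bounded
inertia derivatives and reference speed, and it applies once the energy
is below a prescribed level.
\item With one damped node of fixed strength, $\rho>1$ and at least two
degrees of freedom per agent, no scalar linear springs have a worst-case
settling time of smaller order than $N^2$ (Theorem~\ref{th:lower}). For
constant inertias the optimal order is therefore $N^2$ on every connected
graph.
\end{itemize}
As in \cite{RSJ}, each agent knows its own model and state, and the
reference velocity and acceleration. Only the damped agents need the
reference position. The price is a range of stiffnesses that is at least
exponential in $h$, which is unavoidable on a star when $\rho>1$. We keep
the passivity-based structure throughout: a spring applies equal and
opposite forces, and the storage function contains the true inertias.
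Computed-torque designs, which multiply the spring force by the inertia
matrix, lie outside this structure.

Section~2 introduces the model and the single-agent controller. Section~3
gives the design and the global result, and Section~4 treats the settling
time. Section~5 shows by two examples that the stiffness ratio is optimal
up to an absolute factor and that the workless correction cannot be
dropped.

\section{Preliminaries on networked Euler-Lagrange systems}

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$
for the operator norm.

\subsection{Graphs and cells}

The $N$ agents are the vertices of a connected undirected graph
$\mathcal G$. They are divided into a nonempty set $\cD$ of \emph{damped}
nodes and a set $\cU$ of \emph{lossless} nodes. Fix a spanning forest in
which every tree contains exactly one damped node. Breadth-first search
from $\cD$ produces one. We call its trees \emph{cells}.

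Within a cell the damped node is labelled $0$. The other nodes are
labelled $1,\dots,h_c$ so that the parent of $j$ satisfies $p(j)<j$. The
largest value of $h_c$ is denoted by $h$. Thus $h=0$ if all nodes are
damped, and $h=N-1$ if only one is.

We also fix any set of edges with both ends in $\cD$, possibly empty, and
call them \emph{leaky}. The Kronecker product of their incidence matrix
with $I_n$ is denoted by $B$.

\subsection{Agent dynamics}

Agent $i$ has position $q_i\in\R^n$ and obeys
\begin{equation}\label{eq:EL}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i .
\end{equation}
The symmetric matrix $M_i$ is $C^2$, and $C_i$ is formed from its
Christoffel symbols, so that $\dot M_i=C_i+C_i^\top$. All inertias are
assumed \emph{admissible}, meaning that
\begin{equation}\label{eq:bounds}
m_-I\le M_i(q_i)\le m_+I\qquad\text{for all }q_i,
\end{equation}
with given $0<m_-\le m_+$. We put $\rho=m_+/m_-$. A symbol without an
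agent index denotes the stacked vector or the block diagonal matrix.

\subsection{Passivity-based controller for one agent}

Let $v_{r,i}$ be an artificial reference velocity and define
\begin{gather*}
s_i=\dot q_i-v_{r,i},\qquad w_i=M_i^{1/2}s_i,\qquad A_i=M_i^{-1/2},\\
G_i(q_i,\dot q_i)=C_i-M_i^{1/2}\tfrac{d}{dt}\big(M_i^{1/2}\big).
\end{gather*}

\begin{lemma}\label{lem:node}
The matrix $G_i$ is skew-symmetric. For $\chi_i\in\{0,1\}$, the control
law
\begin{equation}\label{eq:tau}
\tau_i=M_i\dot v_{r,i}+C_iv_{r,i}+g_i+\chi_iG_is_i+u_i
\end{equation}
gives $\dot w_i=\Omega_iw_i+A_iu_i$, where
$\Omega_i=(\chi_i-1)A_iG_iA_i$ is skew-symmetric.
\end{lemma}

\begin{pf}
Differentiating $M_i=M_i^{1/2}M_i^{1/2}$ shows that
$G_i+G_i^\top=C_i+C_i^\top-\dot M_i=0$. By \eqref{eq:EL} and
\eqref{eq:tau}, $M_i\dot s_i=-C_is_i+\chi_iG_is_i+u_i$. Hence
$M_i^{1/2}\dot w_i=(C_i-G_i)s_i+M_i\dot s_i=(\chi_i-1)G_is_i+u_i$.
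\hfill$\blacksquare$
\end{pf}

For $\chi_i=0$ this is the controller of \cite{SL} before damping is
added. For both values of $\chi_i$ the map $u_i\mapsto s_i$ is lossless
with storage $\frac12s_i^\top M_is_i$. The workless term $G_is_i$
vanishes if $n=1$ or if $M_i$ is constant. Square-root coordinates of
this kind are standard; see, for example, \cite{ROS}.

\section{Node \& edge controller design with lossless agents}

\subsection{Problem formulation}

Let $q_d$ be a $C^2$ reference and let $x_i=q_i-q_d$. We want the errors
$(x,\dot x)$ and the edge states to converge to zero uniformly, globally
and exponentially. Energy may be dissipated only at the damped nodes and
the leaky edges. The springs may depend on the graph and on $m_\pm$, but
not on the individual inertia matrices.

\subsection{Design method}

The design has four steps.
\begin{enumerate}
\item In each cell, put a spring of stiffness $k_j>0$ on the edge
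$(p(j),j)$, and tie the damped node to the reference by a symmetric gain
$\Pi_0>0$. Define the symmetric matrix $L>0$ by
\begin{equation}\label{eq:L}
x^\top Lx=\sum_{\text{cells}}\Big(x_0^\top\Pi_0x_0
+\sum_{j=1}^{h_c}k_j|x_j-x_{p(j)}|^2\Big),
\end{equation}
and put $F=Lx$. For $j\in\cU$, the force $F_j$ depends only on relative
positions of neighbours.
\item On the leaky edges use the spring systems of \cite{RSJ},
$\dot\zeta=B^\top s-K_\zeta\zeta$. Here $K_\zeta>0$ is symmetric and
block diagonal, and $\zeta$ is measured from its rest value.
\item At $i\in\cD$ apply \eqref{eq:tau} with $\chi_i=0$ and
\[
v_{r,i}=\dot q_d-\gamma F_i,\quad
u_i=-K_is_i-F_i-(BK_\zeta\zeta)_i ,
\]
where $\gamma>0$ and $K_i=K_i^\top>0$.
\item At $j\in\cU$ apply \eqref{eq:tau} with $\chi_j=1$,
$v_{r,j}=\dot q_d$ and $u_j=-F_j$.
\end{enumerate}
Set $K_j=\Pi_j=0$ on $\cU$, and let $\Gamma$ be equal to $\gamma I$ on
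$\cD$ and to zero on $\cU$. By Lemma~\ref{lem:node} the closed loop is
\begin{equation}\label{eq:cl}
\begin{split}
\dot x&=s-\Gamma F,\qquad s=Aw,\\
\dot w&=\Omega w-A(Ks+F+BK_\zeta\zeta),\\
\dot\zeta&=B^\top s-K_\zeta\zeta .
\end{split}
\end{equation}
The total storage function
\begin{equation}\label{eq:S}
S=\tfrac12\big(x^\top Lx+|w|^2+\zeta^\top K_\zeta\zeta\big)
\end{equation}
lies between two positive multiples of $|(x,\dot x,\zeta)|^2$. It
satisfies
\begin{equation}\label{eq:W}
\dot S=-W,\qquad W=F^\top\Gamma F+s^\top Ks+|K_\zeta\zeta|^2 .
\end{equation}
In particular, solutions exist for all future times. When
$\cU\ne\emptyset$, the function $S$ is not a strict Lyapunov function.

Put $\underline K=\min_{i\in\cD}\lmin(K_i)$. In the minima below, terms
that refer to absent springs or absent leaky edges are omitted.

\begin{remark}\label{rem:source}
For $\cU=\emptyset$ and $\gamma=1$, with all edges leaky,
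\eqref{eq:cl} is the closed loop of \citet[Proposition~1]{RSJ}. Their
exponential stability result is recovered from
$W\ge2\min\{\gamma\lmin(\Pi),\underline K/m_+,\lmin(K_\zeta)\}S$, which
holds whenever $\cU=\emptyset$.
\end{remark}

\subsection{Stability analysis of the interconnection}

Let $\overline k$ and $\underline k$ be the largest and the smallest
spring stiffness, and define
\begin{gather*}
\theta=\frac{1}{17\rho^{1/4}},\quad
c_0=\frac1{\gamma\sqrt{m_-}}
+\frac{\sqrt{m_+}(\|\Pi\|+\overline k)^2}{\underline k}
\Big(\gamma+\frac1{\underline K}\Big),\\
\eta=\min\Big\{\frac1{8c_0},\frac1{2\sqrt{\|L\|}}\Big\},\qquad
\delta_0=\frac{\eta\,\theta^{2h}}{16\sqrt{m_+}} .
\end{gather*}

\begin{theorem}\label{th:global}
Suppose that in every cell
\begin{equation}\label{eq:grading}
k_{j+1}\le\theta^4k_j=\frac{k_j}{17^4\rho},\qquad 1\le j<h_c .
\end{equation}
Then, for all admissible inertias, all $C^2$ references and all positive
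gains $\gamma,K_i,\Pi_i,K_\zeta$, every solution of \eqref{eq:cl}
satisfies
\[
S(t)\le3e^{-\beta_0(t-t_0)}S(t_0),\qquad t\ge t_0,
\]
where
\[
\beta_0=\tfrac23\min\big\{2\delta_0\lmin(L),\
\underline K/m_+,\ \lmin(K_\zeta)\big\}.
\]
Thus the origin is uniformly globally exponentially stable.
\end{theorem}

Since $L$ is block diagonal over the cells, $\beta_0$ does not depend on
their number. The proof adds small cross terms with decreasing weights to
the energy, as in the theory of hypocoercivity \citep{Villani}. We pair
$w_j$ with the total force on the earlier nodes. In that total, all
springs stiffer than $k_j$ cancel.

\begin{pf}
The case $\cU=\emptyset$ is Remark~\ref{rem:source}. Otherwise, consider
one cell. Its lossless nodes satisfy
\[
\dot x_j=A_jw_j,\qquad \dot w_j=-A_jF_j .
\]

\emph{Step 1: forces across a cut.} For $1\le j\le h_c+1$ put
\[
U_j=\sum_{i=0}^{j-1}F_i
=\Pi_0x_0+\sum_{l:\ p(l)<j\le l}k_l(x_{p(l)}-x_l).
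\]
For $1\le j\le h_c$ put
\[
Y_j=U_j+\tfrac12F_j=\tfrac12(U_j+U_{j+1})
=\Pi_0x_0+\sum_{i=0}^{h_c}c_{ji}x_i .
\]
By \eqref{eq:grading}, $\sum_{l>j}k_l\le k_j/2$. The scalar coefficients
therefore satisfy
\begin{align*}
c_{jj}&=-\tfrac12k_j+\tfrac12\sum_{l:\ p(l)=j}k_l\le-\tfrac14k_j,\\
|c_{ji}|&\le\tfrac12k_j+\sum_{l>j}k_l\le k_j\qquad(i<j),\\
|c_{ji}|&\le k_i\qquad(i>j).
\end{align*}
In particular, $|c_{ji}|\le\theta^{2|i-j|}\sqrt{k_ik_j}$ for distinct
$i,j\ge1$.

\emph{Step 2: one cross term.} Define $f_j,\phi_j\ge0$ and $W_0$ by
\begin{gather*}
f_j^2=F_j^\top A_jF_j,\qquad \phi_j^2=k_jw_j^\top A_jw_j,\\
W_0=\gamma|F_0|^2+s_0^\top K_0s_0 .
\end{gather*}
By \eqref{eq:bounds}, $A_i\le\sqrt\rho\,A_j$ for all $i,j$. The
Cauchy-Schwarz inequality gives, for $i,j\ge1$,
\begin{gather*}
|F_j^\top A_jF_i|\le\rho^{1/4}f_if_j,\\
\sqrt{k_ik_j}\,|w_j^\top A_iw_i|\le\rho^{1/4}\phi_i\phi_j .
\end{gather*}
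Since $\frac d{dt}(w_j^\top Y_j)
=-F_j^\top A_j(U_j+\frac12F_j)+w_j^\top\dot Y_j$, we obtain
\begin{equation}\label{eq:cross}
\begin{split}
\tfrac d{dt}(w_j^\top Y_j)\le{}&-\tfrac12f_j^2-\tfrac14\phi_j^2
+\rho^{1/4}\sum_{1\le i<j}f_if_j\\
&+\rho^{1/4}\sum_{i\ge1,\ i\ne j}\theta^{2|i-j|}\phi_i\phi_j+r_j .
\end{split}
\end{equation}
The terms that involve the damped node are collected in
\[
r_j=m_-^{-1/4}f_j|F_0|
+m_+^{1/4}k_j^{-1/2}(\|\Pi_0\|+k_j)\,\phi_j|\dot x_0| .
\]
We have $|F_0|^2\le W_0/\gamma$ and
$|\dot x_0|^2=|s_0-\gamma F_0|^2\le(\gamma+1/\underline K)W_0$. Hence
$r_j^2\le c_0W_0(f_j^2+\phi_j^2)$.

\emph{Step 3: summation in the cell.} Let
\[
Q=\sum_{j=1}^{h_c}\theta^{2j}w_j^\top Y_j,\qquad
\hat f_j=\theta^jf_j,\qquad\hat\phi_j=\theta^j\phi_j,
\]
and $Z=(|\hat f|^2+|\hat\phi|^2)^{1/2}$. Multiply \eqref{eq:cross} by
$\theta^{2j}$ and sum over $j$. Apart from the factor $\rho^{1/4}$, the
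two double sums are
\begin{gather*}
\sum_{i<j}\theta^{j-i}\hat f_i\hat f_j
\le\frac{\theta}{1-\theta}|\hat f|^2,\\
\sum_{i\ne j}\theta^{2|i-j|+j-i}\hat\phi_i\hat\phi_j
\le\frac{2\theta}{1-\theta}|\hat\phi|^2 .
\end{gather*}
Here we used $2|i-j|+j-i\ge|i-j|$, and Cauchy-Schwarz for each fixed
value of $j-i$. Now $\rho^{1/4}\theta/(1-\theta)\le1/16$ and
$\sum_{j\ge1}\theta^{2j}\le1$. Therefore
\begin{equation}\label{eq:Qdot}
\dot Q\le-\tfrac18Z^2+\sqrt{c_0W_0}\,Z\le-\tfrac1{16}Z^2+4c_0W_0 .
\end{equation}
Let $S_c$ be the part of $\frac12(x^\top Lx+|w|^2)$ that belongs to the
cell. Then $|w_j|^2\le2S_c$ and $|Y_j|^2\le2(j+1)\|L\|S_c$. Since
$2\sum_{j\ge1}\theta^{2j}\sqrt{j+1}\le1$, it follows that
$|Q|\le\sqrt{\|L\|}\,S_c$.

\emph{Step 4: the Lyapunov function.} Take
\begin{equation}\label{eq:V}
V=S+\eta\sum_{\text{cells}}Q .
\end{equation}
The bound on $Q$ gives $\frac12S\le V\le\frac32S$. By \eqref{eq:W},
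\eqref{eq:Qdot} and $\sum_{\text{cells}}W_0\le W$,
\[
\dot V\le-\tfrac12W
-\delta_0\sum_{j\in\cU}\big(|F_j|^2+\underline k|w_j|^2\big).
\]
We have $\delta_0\le\gamma/2$, because $\eta\le\gamma\sqrt{m_-}/8$. The
weakest spring is the last one of its cell and ends at a leaf, so
$\underline k\ge\lmin(L)$. Using $|F|^2\ge\lmin(L)x^\top Lx$, we find
\begin{align*}
\dot V\le{}&-\delta_0\lmin(L)\big(x^\top Lx+|w_\cU|^2\big)
-\frac{\underline K}{2m_+}|w_\cD|^2\\
&-\tfrac12\lmin(K_\zeta)\,\zeta^\top K_\zeta\zeta .
\end{align*}
Thus $\dot V\le-\frac32\beta_0S\le-\beta_0V$, and the estimate follows.
\hfill$\blacksquare$
\end{pf}

The proof never differentiates $A_j$. This is why no bound on the
Coriolis terms or on the reference speed is needed.

\section{Settling time of the network}

The rate $\beta_0$ allows the inertias to vary arbitrarily fast, and it
is exponentially small in $h$. We now ask for the best decay that a
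damper of given strength can produce. Some normalization is needed, since
increasing all gains together only rescales time. We fix $K$, impose
\begin{equation}\label{eq:gamma}
\gamma\|L\|\le\sigma
\end{equation}
for a given $\sigma>0$, and leave the springs free. Condition
\eqref{eq:gamma} bounds the position gain in $v_{r,i}$. In the setting of
Remark~\ref{rem:source} it reads $\|\Pi\|\le\sigma$.

\subsection{A design with quadratic settling time}

In each cell choose
\begin{equation}\label{eq:design}
k_j=\omega^2\epsilon^j,\qquad\Pi_0=\omega^2\epsilon^{h_c+1}I,
\end{equation}
so that the tie to the reference is the weakest spring. For small
$\epsilon$, node $j$ vibrates against the almost rigid body formed by the
nodes $0,\dots,j-1$. That body contains the damper, and it recoils with a
relative amplitude of order $1/j$. The next lemma makes this precise.

\begin{lemma}\label{lem:obs}
There is $\epsilon_0\in(0,\theta^4]$, depending only on $h,n,m_\pm$, such
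that for each $\epsilon\in(0,\epsilon_0]$ there is $T_0>0$ with the
following property. Consider one cell with the gains \eqref{eq:design}
and constant admissible inertias. Every solution of $M\ddot x+Lx=0$ with
energy $E=\frac12(\dot x^\top M\dot x+x^\top Lx)$ satisfies
\[
\frac\omega{T_0}\int_0^{T_0/\omega}|\dot x_0|^2dt
\ge\frac{E}{3\rho m_+(h+1)^2}.
\]
\end{lemma}

\begin{pf}
By rescaling time we may take $\omega=1$. There are finitely many cells
with $h_c\le h$, so it suffices to treat one. Use the inner product
$\langle x,y\rangle=x^\top My$, with norm $|\cdot|_M$. The operator
$H=M^{-1}L$ is self-adjoint. Below, $c$ and $C$ are positive constants
that depend only on $h,n,m_\pm$.

Let $\mathcal Z_j=\{x:x_0=\dots=x_j\}$ for $0\le j\le h_c$, and
$\mathcal Z_{h_c+1}=\{0\}$. Let $P_j$, $1\le j\le h_c+1$, be the
orthogonal projection onto $\mathcal Z_{j-1}\cap\mathcal Z_j^\perp$.
Regard the tie to the reference as spring number $h_c+1$, with elongation
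$x_0$. The elongation of spring $j$ vanishes on $\mathcal Z_j$, so its
square is at most a constant times $\sum_{i\le j}|P_ix|_M^2$. Conversely,
the elongations of the springs $1,\dots,j$ all vanish only on
$\mathcal Z_j$, and these springs have stiffness at least $\epsilon^j$.
So $x^\top Lx$ is at least a constant times $\epsilon^j|P_jx|_M^2$ for
each $j$. Summing over $j$ gives
\begin{equation}\label{eq:compare}
c\sum_j\epsilon^jP_j\le H\le C\sum_j\epsilon^jP_j .
\end{equation}
By the min-max principle, the spectrum of $H$ lies in the intervals
$[c\epsilon^j,C\epsilon^j]$. They are disjoint if $\epsilon<c/C$. Let
$\mathcal B_j$ be the spectral subspace of the $j$th interval, and let
$\xi\in\mathcal B_j$ with $|\xi|_M=1$. From \eqref{eq:compare} and the
reversed inequality for the inverses,
\begin{gather*}
c\epsilon^i|P_i\xi|_M^2\le\langle\xi,H\xi\rangle\le C\epsilon^j,\\
C^{-1}\epsilon^{-i}|P_i\xi|_M^2\le\langle\xi,H^{-1}\xi\rangle
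\le c^{-1}\epsilon^{-j}.
\end{gather*}
Hence $|P_i\xi|_M^2\le(C/c)\epsilon^{|i-j|}$, and
$\xi=P_j\xi+O(\sqrt\epsilon)$.

For $j\le h_c$, a vector $y$ in the range of $P_j$ has
$y_0=\dots=y_{j-1}$, $y_j=-M_j^{-1}\sum_{i<j}M_iy_0$, and $y_l=0$ for
$l>j$. Thus
\[
|y|_M^2\le(j+\rho j^2)m_+|y_0|^2\le\rho m_+(h+1)^2|y_0|^2 .
\]
The last bound also holds for $j=h_c+1$, where all $y_i$ are equal. For
sufficiently small $\epsilon_0$ we conclude that
\begin{equation}\label{eq:visible}
|\xi_0|^2\ge\frac{|\xi|_M^2}{2\rho m_+(h+1)^2}
\qquad\text{for all }\xi\in\mathcal B_j .
\end{equation}

Fix $\epsilon\le\epsilon_0$ and write $\dot x=\sum_jv^{(j)}$ with
$v^{(j)}(t)\in\mathcal B_j$. Each $v^{(j)}$ is a sum of sinusoids with
amplitudes $O(\sqrt E)$ and squared frequencies in
$[c\epsilon^j,C\epsilon^j]$. The frequencies are bounded away from zero,
and those of different intervals are bounded away from each other,
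uniformly in the inertias. On $[0,T_0]$, the mean of
$(v_0^{(i)})^\top v_0^{(j)}$ is therefore $O(E/T_0)$ for $i\ne j$.
Likewise, the mean of $\sum_j|v^{(j)}|_M^2=|\dot x|_M^2$ is
$E+O(E/T_0)$. By \eqref{eq:visible}, the mean of $|\dot x_0|^2$ is at
least $E/(2\rho m_+(h+1)^2)-O(E/T_0)$. A large $T_0$ gives the claim.
\hfill$\blacksquare$
\end{pf}

\begin{theorem}\label{th:rate}
Fix the graph, the cells, the gains $K$ and $K_\zeta$, and numbers
$\sigma,R>0$ and $\epsilon\in(0,\epsilon_0]$. Fix also bounds on
$|\dot q_d|$ and on the first derivatives of the admissible inertias.
Put
\[
\beta=\min\Big\{\frac{\underline K}{4\rho m_+(h+1)^2},\
\lmin(K_\zeta)\Big\}.
\]
There is $\omega_0$ such that the following holds under \eqref{eq:gamma}
and \eqref{eq:design}, for all $\omega\ge\omega_0$.
\begin{enumerate}
\item[(a)] Every solution with $S(t_0)\le R$ satisfies
\begin{equation}\label{eq:fast}
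S(t)\le2e^{-\beta(t-t_0)}S(t_0),\qquad t\ge t_0 .
\end{equation}
This is also true without the workless term, that is, with $\chi_j=0$ on
$\cU$.
\item[(b)] With the workless term, every solution satisfies
\eqref{eq:fast} with the factor $2$ replaced by
$2\max\{1,3S(t_0)/R\}^{\beta/\beta_0}$.
\item[(c)] For constant inertias, \eqref{eq:fast} holds for all solutions
and all $C^2$ references.
\end{enumerate}
\end{theorem}

\begin{pf}
Write $L=\omega^2L_1$ with $\omega\ge1$, and let
$z=(L^{1/2}x,w,K_\zeta^{1/2}\zeta)$. Then $|z|^2=2S$ is nonincreasing,
for either value of $\chi_j$. Along a solution, \eqref{eq:cl} reads
\begin{gather*}
\dot z=\omega J(t)z+\Xi(t)z,\\
J=\begin{bmatrix}0&L_1^{1/2}A&0\\-AL_1^{1/2}&0&0\\0&0&0\end{bmatrix}
=-J^\top .
\end{gather*}
The blocks of $\Xi$ are formed from $L^{1/2}\Gamma L^{1/2}$, $\Omega$,
$AKA$, $ABK_\zeta^{1/2}$ and $K_\zeta$. The first of these has norm at
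most $\sigma$.

If $S\le R$, then $|s|^2\le2R/m_-$ and
$\gamma^2|F|^2\le2\sigma^2R/\|L_1\|$. So all $\dot q_i$ are bounded
independently of $\omega$. The maps $M\mapsto M^{\pm1/2}$ are smooth on
the compact set \eqref{eq:bounds}. Hence $\dot A$, $\dot J$, $\Omega$ and
$\Xi$ are also bounded independently of $\omega$. For constant inertias
this holds without any bound on $S$ or $\dot q_d$, because then
$\dot A=\Omega=0$.

Let $t_1\ge t_0$, $\mathcal I=[t_1,t_1+T_0/\omega]$ and
$\hat z(t)=e^{\omega J(t_1)(t-t_1)}z(t_1)$. On $\mathcal I$, the matrix
$\omega(J(t)-J(t_1))+\Xi(t)$ is bounded independently of $\omega$. The
frozen flow is an isometry, so variation of constants gives
\[
|z-\hat z|=O(\omega^{-1})|z(t_1)|\qquad\text{on }\mathcal I .
\]
In $\hat z$ the edge state $\hat\zeta$ is constant. Each cell moves as in
Lemma~\ref{lem:obs}, with the inertias frozen at $t_1$ and with velocity
$\hat s=A(t_1)\hat w$. Summing that lemma over the cells shows that the
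mean over $\mathcal I$ of
\[
\underline K|\hat s_\cD|^2
+\lmin(K_\zeta)\,\hat\zeta^\top K_\zeta\hat\zeta
\]
is at least $\frac43\beta S(t_1)$. Removing the hats changes this
expression by $O(\omega^{-1})S(t_1)$ and gives a lower bound for $W$.
For large $\omega$, therefore,
\[
S(t_1+T_0/\omega)\le(1-\beta T_0/\omega)S(t_1).
\]
Iteration and the monotonicity of $S$ give \eqref{eq:fast} once
$\beta T_0/\omega\le\log2$. This proves (a) and (c).

Since $\epsilon\le\theta^4$, Theorem~\ref{th:global} applies when the
workless term is used. It gives $S\le R$ after a time of at most
$\beta_0^{-1}\log\max\{1,3S(t_0)/R\}$. Applying (a) from then on proves
(b). \hfill$\blacksquare$
\end{pf}

\begin{remark}
The rate $\beta$ is explicit, but we have not computed the thresholds
$\epsilon_0$ and $\omega_0$. On the set $S\le R$ the position errors are
$O(1/\omega)$, so (a) alone is local in position. Part (b) gives the same
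exponent from every initial state.
\end{remark}

\subsection{Lower bound for arbitrary scalar linear springs}

Let node $0$ be the only damped node, so that there are no leaky edges.
We now allow a spring between any two nodes, and replace \eqref{eq:L} by
\begin{equation}\label{eq:Lgeneral}
x^\top Lx=k_0|x_0|^2+\sum_{i<j}k_{ij}|x_i-x_j|^2,
\qquad k_{ij}\ge0,
\end{equation}
with $L>0$. Thus $L=\hat L\otimes I_n$ for an $N\times N$ matrix
$\hat L$. Equations \eqref{eq:cl}--\eqref{eq:W} are unchanged.

For equal masses, orthogonality gives a normal mode whose relative
amplitude at node $0$ is at most $N^{-1/2}$. The freedom in the inertias
improves this to order $N^{-1}$.

\begin{lemma}\label{lem:hidden}
Let $n\ge2$ and $\rho>1$. There is $N_0(\rho)$ such that, for
$N\ge N_0(\rho)$ and every $L$ of the form \eqref{eq:Lgeneral}, there are
constant admissible inertias, $\nu>0$ and $\xi\ne0$ with
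\[
L\xi=\nu^2M\xi,\qquad|\xi_0|\le4|\xi|/N .
\]
\end{lemma}

\begin{pf}
Put $\alpha=(\rho-1)/(\rho+1)$ and $\bar m=(m_++m_-)/2$. Call a nonzero
matrix $Y\in\R^{N\times2}$, with rows $Y_i$, \emph{feasible} if for some
$\lambda>0$
\begin{equation}\label{eq:feasible}
|(\lambda^{-1}\hat LY-Y)_i|\le\alpha|Y_i|\qquad\text{for all }i .
\end{equation}
A vector is regarded as a matrix with a zero second column. Under
\eqref{eq:feasible}, a multiple of a reflection gives a symmetric matrix
$\Delta_i$ with $\|\Delta_i\|\le\alpha$ that maps $Y_i$ to
$(\lambda^{-1}\hat LY-Y)_i$. Extend $Y_i$ and $\Delta_i$ by zeros to
dimension $n$. Then $M_i=\bar m(I+\Delta_i)$ is admissible, and
$\xi_i=Y_i^\top$ solves $L\xi=\nu^2M\xi$ with $\nu^2=\lambda/\bar m$.
So suppose, for a contradiction, that
\begin{equation}\label{eq:contra}
|Y_0|>4|Y|/N\qquad\text{for every feasible }Y .
\end{equation}

\emph{Step 1: the eigenvalues of $\hat L$ are widely spread.} Let
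$\Lambda=\sqrt{8N\log(8N)}$ and $\delta=\alpha/\Lambda$. Fix $\lambda>0$
and put $E=\lambda^{-1}\hat L-I$. Suppose that $E$ has $r\ge2$
orthonormal eigenvectors $e^1,\dots,e^r$ with eigenvalues in
$[-\delta/2,\delta/2]$. By counting dimensions, their span contains a
unit vector $u$ such that the vectors $u^l=(E/\delta)^lu$ vanish at node
$0$ for $0\le l\le r-2$. Write $u^{r-1}=\sum_ac_ae^a$. Then
$\sum_ac_a^2\le4^{1-r}$. Put $y^a=2\sqrt r\,c_ae^a$ and
\[
X=[\,u^0,\dots,u^{r-2},y^1,\dots,y^r\,].
\]
For every node $i$, Cauchy-Schwarz gives
$(u_i^{r-1})^2\le\frac14\sum_a(y_i^a)^2$. Consequently
\[
|(EX)_i|^2\le\delta^2\sum_{l=1}^{r-1}(u_i^l)^2
+\frac{\delta^2}4\sum_a(y_i^a)^2\le\delta^2|X_i|^2 .
\]
Moreover, $|X|\ge1$ and $|X_0|^2\le16r4^{-r}\le16\cdot2^{-r}$.

We reduce $X$ to two columns by a random projection, in the spirit of
\cite{JL}. Let $\Theta\in\R^{(2r-1)\times2}$ have independent standard
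Gaussian entries. For a unit row vector $v$, the probability that
$|v\Theta|^2>t$ is $e^{-t/2}$. Hence each of the inequalities
\[
\frac{|v|^2}{4N}\le|v\Theta|^2\le2\log(8N)\,|v|^2
\]
fails with probability at most $1/(8N)$. So some $\Theta$ satisfies both
for all $2N$ rows of $X$ and $EX$. The matrix $Y=X\Theta$ is then nonzero
and satisfies
\[
|(EY)_i|\le\Lambda\delta|Y_i|=\alpha|Y_i|,\qquad
|Y_0|^2\le16\Lambda^22^{-r}|Y|^2 .
\]
It is feasible, and \eqref{eq:contra} forces $r\le2\log_2(\Lambda N)$.

Let $\kappa$ be a median eigenvalue of $\hat L$. The interval
$[\kappa N^{-4},\kappa N^4]$ is covered by
$\lceil8\delta^{-1}\log N\rceil$ intervals of the form
$[\lambda(1-\delta/2),\lambda(1+\delta/2)]$. It therefore contains
$O(\alpha^{-1}\sqrt N\log^{5/2}N)$ eigenvalues, counted with
multiplicity. For large $N$, at least $N/3$ eigenvalues exceed
$\kappa N^4$, and at least $N/3$ are below $\kappa N^{-4}$.

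\emph{Step 2: many nodes are stiffly attached to node $0$.} Let $\cC$
consist of node $0$ and all nodes joined to it by a path of springs of
stiffness at least $\kappa$. Let $\cO$ be the complement. The entries of
the block $\hat L_{\cC\cO}$ are smaller than $\kappa$ in modulus, so
$\|\hat L_{\cC\cO}\|\le N\kappa$. We claim that $|\cC|\ge N/3$.

Suppose not. Then the span of the eigenvectors with eigenvalues above
$\kappa N^4$ contains a nonzero vector that vanishes on $\cC$. Hence the
largest eigenvalue $\mu$ of $\hat L_{\cO\cO}$ is at least $\kappa N^4$.
The block $\hat L_{\cC\cC}$ has fewer than $N$ eigenvalues. So there is
$\lambda\in[\mu,(1+\alpha/2)\mu]$ at distance at least $\alpha\mu/(4N)$
from all of them. Put
\[
\Psi=(\hat L_{\cC\cC}-\lambda I)^{-1}\hat L_{\cC\cO},
\qquad\|\Psi\|\le\frac4{\alpha N^2}.
\]
Let $\mu'$ be the largest eigenvalue of the symmetric matrix
$\hat L_{\cO\cO}-\hat L_{\cO\cC}\Psi$, with unit eigenvector $y$. For
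large $N$,
\[
|\mu'-\mu|\le4\kappa/(\alpha N)\le\alpha\mu/2,
\]
and so $|\mu'/\lambda-1|\le\alpha$. Define $Y$ by $Y_\cC=-\Psi y$ and
$Y_\cO=y$. Then $\hat LY=\lambda Y$ on $\cC$ and $\hat LY=\mu'Y$ on
$\cO$, so $Y$ is feasible. But $|Y_0|\le4|Y|/(\alpha N^2)$, which
contradicts \eqref{eq:contra} for $N\ge1/\alpha$. The claim follows.

\emph{Step 3: a slow mode hardly moves node $0$.} Take at least $N/3$
orthonormal eigenvectors $e^a$ of $\hat L$ with eigenvalues below
$\kappa N^{-4}$. Let $\bar e^a$ be the mean of $e^a$ over $\cC$. Bessel's
inequality gives $\sum_a(\bar e^a)^2\le1/|\cC|\le3/N$. Hence one of these
vectors, say $e$, has $|\bar e|\le3/N$. For $i\in\cC$, Cauchy-Schwarz
along a path of stiff springs gives
\[
|e_i-e_0|^2\le\frac N\kappa\,e^\top\hat Le\le N^{-3}.
\]
Thus $|e_0|\le3/N+N^{-3/2}\le4/N$. Every eigenvector is feasible, so this
contradicts \eqref{eq:contra}. \hfill$\blacksquare$
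\end{pf}

\begin{theorem}\label{th:lower}
Let $n\ge2$, $\rho>1$ and $N\ge N_0(\rho)$. Consider one damped node, any
springs of the form \eqref{eq:Lgeneral}, and gains with
\begin{equation}\label{eq:budget}
\|K_0\|\le\sigma m_-,\qquad0\le\gamma\le\sigma/\|L\| .
\end{equation}
Then there are constant admissible inertias and a solution of
\eqref{eq:cl} such that
\[
S(t)>\tfrac14S(0)\qquad\text{for }0\le t<\frac{N^2}{32\rho^2\sigma}.
\]
\end{theorem}

\begin{pf}
Take $M$, $\nu$ and $\xi$ from Lemma~\ref{lem:hidden}. In the coordinates
$z=(L^{1/2}x,w)$, the closed loop is $\dot z=(J-D)z$. Here $J$ is
constant and skew-symmetric, $D=D^\top\ge0$, and $W=z^\top Dz$. Let
$\hat z$ be the solution of $\dot{\hat z}=J\hat z$ with position
$\xi\cos\nu t$. Its norm is constant, and
$|\hat z|^2\ge\nu^2m_-|\xi|^2$. Since $\nu^2\le\|L\|/m_-$,
\begin{align*}
\hat z^\top D\hat z
&=\gamma\nu^4|M_0\xi_0|^2\cos^2\nu t
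+\nu^2\xi_0^\top K_0\xi_0\sin^2\nu t\\
&\le\sigma\rho^2m_-\nu^2|\xi_0|^2\le16\sigma\rho^2N^{-2}|\hat z|^2 .
\end{align*}
Let $z(0)=\hat z(0)$ and $d=z-\hat z$. Then
\[
\tfrac{d}{dt}\tfrac12|d|^2=-d^\top Dd-d^\top D\hat z
\le\tfrac14\hat z^\top D\hat z .
\]
So $|d(t)|^2\le8\sigma\rho^2N^{-2}t\,|\hat z|^2<\frac14|\hat z|^2$ on the
stated interval. There $|z(t)|>\frac12|z(0)|$. \hfill$\blacksquare$
\end{pf}

The \emph{settling time} of a design is the least $T$ such that
$S(T)\le S(0)/4$ for all solutions and all constant admissible inertias.
Let $T^*$ be its infimum over all springs \eqref{eq:Lgeneral} on the
edges of $\mathcal G$ and all gains \eqref{eq:budget}.

\begin{corollary}
Let $n\ge2$, $\rho>1$ and $N\ge N_0(\rho)$. For every connected graph on
$N$ nodes and every position of the single damped node,
\[
\frac{N^2}{32\rho^2\sigma}\le T^*\le\frac{9\rho^2N^2}{\sigma}.
\]
\end{corollary}

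\begin{pf}
The lower bound is Theorem~\ref{th:lower}. For the upper bound, apply
Theorem~\ref{th:rate}(c) with $h+1=N$ and $K_0=\sigma m_-I$. Then
$\beta=\sigma/(4\rho^2N^2)$ and $T\le(\log8)/\beta$.
\hfill$\blacksquare$
\end{pf}

\section{Examples}

The first example shows that the ratio $17^4\rho$ in \eqref{eq:grading}
cannot be replaced by $\rho$.

\begin{proposition}
Let $\mathcal G$ be a star whose centre is the only damped node. If
\eqref{eq:cl} is asymptotically stable for all constant admissible
inertias, then any two stiffnesses differ by a factor greater than
$\rho$. In particular, $\overline k/\underline k\ge\rho^{N-2}$.
\end{proposition}

\begin{pf}
Suppose that $1\le k_i/k_j\le\rho$ for two leaves $i\ne j$. Choose scalar
masses in $[m_-,m_+]$ with $k_i/m_i=k_j/m_j=\nu^2$, and a unit vector
$e$. Let $x_i=k_je\cos\nu t$ and $x_j=-k_ie\cos\nu t$, and let all other
agents have zero error. The two forces on the centre cancel, so this is a
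nonzero periodic solution. \hfill$\blacksquare$
\end{pf}

The second example shows that Theorem~\ref{th:global} needs the workless
term. Without it, an agent can store energy in a fast rotation that its
neighbours hardly feel. A related decoupling at high energy occurs in
anharmonic chains \citep{HM}.

\begin{proposition}
Let $n\ge2$, $\rho>1$ and $q_d\equiv0$. Suppose that some lossless node
$j$ uses $\chi_j=0$. There are admissible inertias with bounded
derivatives for which the origin of \eqref{eq:cl} is not uniformly
globally exponentially stable, whatever the gains.
\end{proposition}

\begin{pf}
Choose $a\in(0,1)$ with $(1+a)^2<\rho$. Let
$\mu:[0,\infty)\to[m_-,m_+]$ be smooth, with $\mu(1)=m_+$ and
$\mu(r)=m_-$ for $|r-1|\ge a$. Put $M_j(q)=\mu(|q|)I$, and give the other
agents constant inertias. Start from $q_j=(1,0,\dots,0)$ and
$\dot q_j=(0,v,0,\dots,0)$, with all other states of \eqref{eq:cl} equal
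to zero.

Fix $T>0$, and consider the times $t\le T$ up to the first exit of
$|q_j|$ from $(1-a,1+a)$. The rest of the network is a linear system
driven by the bounded input $q_j$. Hence $F_j$ is bounded independently
of $v$. Agent $j$ obeys \eqref{eq:EL} with net force $-F_j$, and its
kinetic energy is invariant under rotations. So $|w_j|$ and the angular
momentum $\ell=\mu\,(q_{j,1}\dot q_{j,2}-q_{j,2}\dot q_{j,1})$ change at
bounded rates. As $v\to\infty$,
\[
|w_j|=\sqrt{m_+}\,v+O(1),\qquad\ell=m_+v+O(1).
\]
We always have $|\ell|\le\sqrt\mu\,|q_j||w_j|$. At an exit time this
would give $m_+v\le(1+a)\sqrt{m_-m_+}\,v+O(1)$, which is false for large
$v$. So there is no exit up to time $T$, and $S(T)/S(0)\to1$ as
$v\to\infty$. Since $T$ is arbitrary, no uniform global exponential bound
holds. \hfill$\blacksquare$
\end{pf}

\section{Conclusions}

For EL agents with bounded inertias, the exponential tracking result of
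\cite{RSJ} does not need strict passivity of all nodes and edges. With
graded linear springs and a workless correction, any nonempty set of
damped nodes in a connected graph gives uniform global exponential
stability, and \eqref{eq:V} is a strict Lyapunov function. For one damper
of fixed strength, $n\ge2$, and constant inertias in a nontrivial range,
the best settling time of scalar linear springs is of order $N^2$ on
every connected graph. We have not determined whether the lower bound
holds for $n=1$. The best uniform rate for inertias that vary arbitrarily
fast also remains open.

\end{document}
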